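# Cube-Root and Quarter-Power Laws for Unsupervised Speech Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (ASR-U) learns a map from speech units to phonemes without paired examples. The theory of Wang, Hasegawa-Johnson and Yoo matches speech and text position by position, and gives a sufficient sample size that depends on the language. We ask how much data the *most favorable* language needs when positional matching is the only assumption on the text. For reversible Markov languages on $n$ units, with polynomially bounded initial and stationary probabilities, the answer is
$$\exp\Big((3+o(1))\big(\tfrac12\pi^2 n\log 2\big)^{1/3}\Big)\ \text{tokens}.$$
For arbitrary Markov languages with self-loop probabilities bounded below, it is $\exp(\Theta(n^{1/4}))$, attained by Morris's approximate counter. We determine the order of this exponent for every self-loop probability and every number $h\ge n$ of hidden states. The lower bounds hold for all learners, including those that know the language.

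## 1 Introduction

ASR-U trains a recognizer on speech and text that are not transcriptions of each other (Liu et al., 2018; Baevski et al., 2021). L. Wang et al. (2023) explained why this can work. The distribution of speech units changes along an utterance, and each position contributes linear equations for the recognizer. They bounded the sample complexity through the least singular value of this system. They also showed that random reversible languages have the distinct eigenvalues that their identifiability condition requires.

Their analysis leaves open whether any language in such a class can be learned from a moderate amount of data. Poor conditioning does not settle the matter, because the recognizer is discrete and can be recoverable from a singular system.

This paper finds the least cost over whole classes of languages. For Markov languages on $n$ units and a fixed phoneme inventory, the answers are as follows.

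| Class | Least log(number of tokens) | Optimal language |
|---|---|---|
| Unrestricted (elementary) | $\log n$ | Deterministic path |
| Self-loop probabilities at least a fixed $\alpha\in(0,1/2]$ | $\Theta(n^{1/4})$ | Morris counter |
| Reversible (Assumption 1) | $(4.520\ldots+o(1))\,n^{1/3}$ | Nested averaging chain |

Thus either reversibility or random durations rules out polynomial cost, however the rest of the language is designed.

## 2 Problem formulation

**General formulation.** There are $n\ge2$ speech units and $q\ge2$ phonemes. A *language* is a hidden Markov model with $h$ states, initial distribution $p$, transition matrix $A$ and row-stochastic emission matrix $E\in\mathbb R^{h\times n}$. Its *positional unigram matrix* $P^X\in\mathbb R^{L\times n}$ has rows
$$P_{X_t}^\top=p^\top A^tE,\qquad 0\le t<L.$$
The language is *Markov* if $h=n$ and $E=I$. The $N$-gram model of L. Wang et al. (2023) has $h=n^N$.

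A *generator* is a matrix $O\in\{0,1\}^{n\times q}$ with a single 1 in each row. The learner receives $m$ speech utterances and $m$ text utterances, all independent and of length $L\ge2$. The text utterances have a common distribution, whose positional unigram matrix satisfies
$$P^Y=P^XO. \tag{1}$$
As in the general formulation of L. Wang et al. (2023), this is the only link between the corpora. It is also all that their decomposable discriminators test, since these sum one score per position.

**Theoretical question.** A learner *succeeds* if it outputs $O$ with probability at least $0.9$, for every generator $O$ and every text distribution satisfying (1). It may know the language. The *cost* of the language is the least $mL$ for which some learner succeeds. We ask: *what is the smallest cost in a given class of languages?*

Every language costs at least $n$. Indeed, there are $q^{mL}$ text corpora and $q^n$ generators, so the average success probability is at most $q^{mL-n}$. A deterministic path through all units has $P^X=I$ and costs exactly $n$.

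Logarithms are natural, and $c,C$ denote positive absolute constants. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros.

## 3 Theoretical analysis of the cost of ASR-U

### 3.1 Learnability: a necessary and sufficient condition

Define the *margin*
$$\gamma=\min\{\|P^Xv\|_\infty:\ v\in\{0,\pm1\}^n,\ v\ne0\}.$$

**Lemma 1.** *Eq. (1) determines every generator if and only if $\gamma>0$. Let $\hat P^X,\hat P^Y$ be the empirical matrices. If $m\ge C\gamma^{-2}(n+\log(qL))$, then minimizing $\max_{t,y}|(\hat P^XO'-\hat P^Y)_{ty}|$ over generators $O'$ succeeds.*

This objective comes from a decomposable linear discriminator with $\ell_1$-bounded weights. Full column rank is unnecessary: a single row proportional to $(1,2,4,\ldots)$ already gives $\gamma>0$.

### 3.2 Finite-sample learnability: reversible languages

**Assumption 1.** The language is Markov, and $A$ is reversible with respect to a probability vector $\mu$. All entries of $\mu$ and $p$ are at least $n^{-\kappa}$, where $\kappa\ge2$ is fixed.

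For $N=1$, the uniform-weight symmetric Markov random matrices and random initial vectors of L. Wang et al. (2023) satisfy this with $\kappa=3$, with high probability. Some bound on $\mu$ is needed, since a deterministic path is a limit of reversible chains.

**Theorem 1 (cube-root law).** *Fix $q$ and $\kappa$. Over all languages satisfying Assumption 1,*
$$\min\log(\mathrm{cost})=(3+o(1))\Big(\frac{\pi^2\log2}{2}\,n\Big)^{1/3}.$$

The constant arises as follows. Put $T=\log L$. At resolution $e^{-R}$, the even positions hold about $TR^2/\pi^2$ nats, and so do the odd positions. Separating all sets of units takes $n\log2$ nats, and reaching this resolution takes about $e^{2R}$ utterances. We therefore minimize $T+2R$ subject to $2TR^2/\pi^2=n\log2$. The optimal language uses all of this capacity, by storing the labels of groups of units as binary digits of eigenmode amplitudes.

### 3.3 Finite-sample learnability: random durations

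Hidden Markov models of speech represent duration by self-loops. Call a language *$\alpha$-lazy* if $A_{ii}\ge\alpha$ for every state $i$. We assume nothing else about $A$, $p$ or $E$.

**Theorem 2 (quarter-power law).** *Let $2\le n\le h$ and $0<\alpha\le1/2$. Over all $\alpha$-lazy languages with at most $h$ states,*
$$\min\log(\mathrm{cost})=\Theta\left(\log n+\min\left\{\Big(\frac{\alpha n^2}{h}\Big)^{1/3},\ \Big(\frac{n^2}{h}\Big)^{1/4}\right\}\right).$$
*The implied constants depend only on $q$. For $h=n$, the order is attained by a Markov language.*

This locates two thresholds. For Markov languages, polynomial cost is possible exactly when $\alpha=O(\log^3n/n)$. For fixed $\alpha$, it is possible exactly when $h=\Omega(n^2/\log^4n)$.

The lower bound uses the following estimate.

**Lemma 2.** *For every $\alpha$-lazy language with $h$ states, $0<\alpha\le1/2$, and every $r\ge1$,*
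$$\sigma_r(P^X)\le 52L\exp\Big(-\frac{c\,r^2}{h(\log L+1/\alpha)}\Big).$$

With too little data, even approximate recovery fails.

**Theorem 3.** *In the setting of Lemma 2, let $O$ be uniformly random, and let the text positions be independent with marginals (1). Fix a probability vector $w$ on the units. For every learner, the expected $w$-weighted fraction of correctly labelled units is at most*
$$\frac1q+C\sqrt q\,\|w\|_2\Big(h\,(\log L+1/\alpha)\log^3(nqmL)\Big)^{1/4}.$$

When $w$ lists the token frequencies, this fraction is one minus the phoneme error rate. For fixed $q,\alpha$, with $h=n$ and $\|w\|_2=O(n^{-1/2})$, the advantage over guessing is $O(n^{-1/4}\log(nmL))$.

### 3.4 Comparison with the singular value condition

Theorem 3 of L. Wang et al. (2023) requires in particular that $\sigma_n(P^X)\ge m^{-1/2}$. For both nontrivial classes in the table,
$$\sigma_n(P^X)\le (nL)^{O(1)}e^{-\Omega(n/\log L)}.$$
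For lazy languages this is Lemma 2. For reversible languages, symmetrize $A$ and use the bound $\sigma_{2k+1}(K)\le Ce^{-ck/\log L}\|K\|$ for an $L$-column Krylov matrix $K$ of a Hermitian matrix (Beckermann and Townsend, 2017).

That condition therefore cannot certify fewer than $\exp(\Omega(\sqrt n))$ tokens in either class. Our upper bounds lie below this barrier. All proofs are in Appendix A.

## 4 Related works

L. Wang et al. (2024) use positional unigram matching in a practical system. Yang et al. (2026) bound recognition error under a full-rank condition on the positional unigram matrix of the text. They report a least singular value near $3\times10^{-4}$ on LibriSpeech. Goldwasser et al. (2023) study unsupervised translation with a prior. Sharan et al. (2017) prove superpolynomial lower bounds for learning certain hidden Markov models with unknown transitions. To our knowledge, the least cost over a class of languages has not been studied.

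Our proofs borrow several ideas. Lemma 3 adapts the entropy estimates of Kolmogorov and Tikhomirov (1959), and our eigenvalues are chosen greedily as in Bagby (1969). Lemma 2 follows the filtering strategy of Beckermann and Townsend (2017), whose bounds need well-separated spectral sets. The principle that few states limit oscillation and timing precision goes back to Dmitriev and Dynkin (1946) and Aldous and Shepp (1987). We express it through matrix phases (Horn and Steinberg, 1959; D. Wang et al., 2020). The square-root step of Lemma 4 is a case of the geometric-mean inequality of Zhao et al. (2022).

The upper bound in Theorem 2 adapts the small-arc method of Borwein and Erdélyi (1997). For a constant-rate path, this is essentially the argument behind the $\exp(O(n^{1/3}))$ bound for mean-based trace reconstruction (De et al., 2017; Nazarov and Peres, 2017). Those papers fix the channel. Here the slowing rates of Morris (1978) reduce the exponent to $1/4$, and Theorem 2 shows that no other design improves on it.

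## 5 Conclusion

Under positional matching, the easiest reversible language has log-cost asymptotic to $4.520\ldots\,n^{1/3}$. The easiest Markov language with a fixed amount of duration randomness has log-cost of order $n^{1/4}$. Polynomial guarantees in these classes must assume more than agreement at each position.

## 6 Limitations

The lower bounds use the freedom that (1) leaves in the dependence between text positions. They do not apply if the text is known to have the law of a transcribed speech utterance, in which case statistics across positions can help. Theorems 1 and 2 fix $q$, so they do not cover one-to-one generators with $q=n$. The optimal languages use very long utterances, and the learner in Lemma 1 searches exhaustively. We do not determine the leading constant in Theorem 2.

## A Proofs of theoretical results

### A.1 Learnability: a necessary and sufficient condition

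*Proof of Lemma 1.* Columns of $O-O'$ lie in $\{0,\pm1\}^n$. Conversely, for each such $v$ there are generators whose difference has columns $v,-v,0,\ldots,0$. This proves the equivalence.

Apply Hoeffding's inequality, at each position, to the frequencies of all $2^n$ sets of units and all $q$ phonemes. With probability at least $0.9$, all are within $\gamma/5$ of their means. The objective is then at most $2\gamma/5$ at $O$, and at least $3\gamma/5$ at every other generator. ∎

### A.2 Reversible languages

Put $Q=(\tfrac12\pi^2n\log2)^{1/3}$. Fix a small $\varepsilon>0$ and let $n$ be large.

**Lemma 3.** *Let $R\ge1$, $T=\log L$, $U=\sqrt{2R}$ and $T'=T+2U$. Consider finite sums $F(s)=\sum_jc_jx_j^s$ with $x_j\in[0,1]$, $c_j\in\mathbb R$ and $\sum_j|c_j|\le K$. They can be partitioned into at most $\exp(T'R^2/\pi^2+O(T'R))$ classes, such that members of one class differ by $O(KT'Re^{-R})$ at every integer $0\le s\le L$.*

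*Proof.* For $s>0$ we may drop the terms with $x_j=0$. Then $g(v)=F(e^v)$ is entire and bounded by $K$ on the strip $|\operatorname{Im}v|\le\pi/2$.

Let $W$ be the convolution of $1_{[-U,T+U]}$ with the standard Gaussian density. For real $v,y$,
$$\sum_{k\in\mathbb Z}W(v+kT')=1,\qquad \sum_{k\in\mathbb Z}|W(v+iy+kT')|\le e^{y^2/2}.$$
Also $1-W\le e^{-R}$ on $[0,T]$. Hence $\tilde g(v)=\sum_k(gW)(v+kT')$ is analytic, $T'$-periodic and bounded by $4K$ on the strip. It is real on the real line and within $2Ke^{-R}$ of $g$ on $[0,T]$. Shifting the contour bounds its $k$th Fourier coefficient by $4Ke^{-\pi^2|k|/T'}$.

Record $F(0)$ and the real and imaginary parts of the coefficients with $0\le k\le T'R/\pi^2$, rounded to multiples of $Ke^{-R}$. The logarithm of the number of records is at most
$$R+3+2\sum_{0\le k\le T'R/\pi^2}\Big(R-\frac{\pi^2k}{T'}+3\Big)=\frac{T'R^2}{\pi^2}+O(T'R).$$
The rounding errors and omitted coefficients total $O(KT'Re^{-R})$. ∎

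*Proof of Theorem 1, lower bound.* Suppose $\log(mL)\le(3-\varepsilon)Q$. For a set $S$ of units, let $f_S(t)=P_{X_t}(S)$. The spectral theorem in $L^2(\mu)$ and Cauchy–Schwarz give
$$f_S(t)=\sum_jc_j\lambda_j^t,\qquad \lambda_j\in[-1,1],\qquad\sum_j|c_j|\le\|p/\mu\|_{L^2(\mu)}\le n^{\kappa/2}.$$
So Lemma 3 applies to both $f_S(2s)$ and $f_S(2s+1)$.

Take $R=\frac12\log m+\log^2n$. Then $T+2R\le(3-\varepsilon/2)Q$, so $TR^2\le(1-\varepsilon/6)^3Q^3$ by the AM–GM inequality. The logarithm of the number of pairs of classes is at most
$$2TR^2/\pi^2+O(Q^{5/2})\le(1-\varepsilon/6)^3n\log2+o(n).$$
Hence there are distinct nonempty proper sets $S,S'$ with $|f_S(t)-f_{S'}(t)|\le\delta:=n^{O(1)}e^{-R}$ for all $t<L$.

Since $p\ge n^{-\kappa}\mu$, every unit has probability at least $n^{-2\kappa}$ at every position. Put $\theta=n^{2\kappa}\delta=o(m^{-1/2})$. Then
$$g_\pm=\frac{f_S+f_{S'}}2\pm\frac{f_S-f_{S'}}{2\theta}$$
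takes values in $[0,1]$ for $t<L$.

Generate each text utterance by first drawing a sign. Given the sign, independently emit phoneme 1 at position $t$ with probability $g_\pm(t)$, and phoneme 2 otherwise. A sign of mean $\theta$ gives marginals $f_S$, and a sign of mean $-\theta$ gives $f_{S'}$. These text distributions satisfy (1) for two different generators. By Pinsker's inequality applied to the signs, the corpora are at total variation distance $O(\theta\sqrt m)=o(1)$. No learner succeeds. ∎

*Proof of Theorem 1, upper bound.* Put $R=T=(1+\varepsilon)Q$.

**Eigenvalues.** Since $\int_{\mathbb R}\log\coth(|u|/2)\,du=\pi^2/2$, averaging lets us successively choose distinct $u_1,u_2,\ldots\in[1,T+1]$ with
$$\sum_{i<j}\log\coth\frac{|u_j-u_i|}2\le\frac{\pi^2j}{2T}.$$
Put $x_j=\tanh(u_j/2)$ and $\lambda_j=\sqrt{x_j}\ge1/2$. Define the Blaschke products $B_j(z)=\prod_{i\le j}\frac{z-x_i}{1-x_iz}$. The subtraction formula for $\tanh$ gives
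$$|B_{j-1}(x_j)|\ge e^{-\pi^2j/(2T)}. \tag{2}$$
Let $n'=\lfloor n/2\rfloor$. Choose positive integers $n_1,\ldots,n_r$ with sum $n'-1$ and
$$n_j\log2\le R-\frac{\pi^2j}{2T}. \tag{3}$$
This is possible because the largest permitted integers sum to $TR^2/(\pi^2\log2)-O(Q^2)=(1+\varepsilon)^3n/2-o(n)$.

**The language.** Split $n'$ states into a singleton $G_0$ and groups $G_j$ of size $n_j$. Let $H(\xi)=G_0\cup\bigcup_{j:\lambda_j<\xi}G_j$. Define a symmetric stochastic matrix $A_0$ by the following step. Draw $\xi$ uniformly from $[0,1]$. If the current state lies in $H(\xi)$, resample it uniformly from $H(\xi)$; otherwise stay.

Let $a_j$ have entries $2^{-1},\ldots,2^{-n_j}$ on $G_j$, the constant value $-(1-2^{-n_j})/|H(\lambda_j)|$ on $H(\lambda_j)$, and zero elsewhere. Its entries sum to zero. Averaging over $H(\xi)$ fixes $a_j$ when $\xi\le\lambda_j$ and annihilates it otherwise. Thus $A_0a_j=\lambda_ja_j$.

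Take two copies of these states, numbered 0 and 1, and set
$$A=\begin{pmatrix}0&A_0\\A_0&0\end{pmatrix}.$$
Add an isolated absorbing state if $n$ is odd. Give the two copies and the extra state initial masses in proportion $4:2:1$. Within copy 0, start from $\mathbf 1/n'+n^{-2}\sum_ja_j$, whose entries are at least $1/n$. Within copy 1, start uniformly. Assumption 1 holds with $\mu$ uniform.

**The margin.** Let $0\ne v\in\{0,\pm1\}^n$ and $f(t)=P_{X_t}^\top v$. If $v$ is constant on each copy, then $|f(0)|\ge1/7$. Otherwise its restriction $v'$ to some copy $\iota\in\{0,1\}$ is nonconstant, and
$$f(2s+\iota)=c_0+\sum_{j=1}^rc_jx_j^s,\qquad c_j=\omega n^{-2}\lambda_j^{\iota}\langle a_j,v'\rangle\quad(j\ge1),$$
where $\omega\ge4/7$ is the initial mass of copy 0. The inner product is an integer multiple of $2^{-n_j}/|H(\lambda_j)|$. So each nonzero $c_j$ with $j\ge1$ has $|c_j|\ge2^{-n_j}/(2n^3)$.

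At least one of these coefficients is nonzero. Let $v_0'$ be the value on $G_0$, and take the group with least $\lambda_j$ on which $v'\not\equiv v_0'$. Numbering its states from 1 gives $\langle a_j,v'\rangle=\sum_i2^{-i}(v_i'-v_0')$. If $v_0'=0$, the first nonzero term dominates the rest. If $v_0'=\pm1$, all nonzero terms have the same sign.

Now let $j$ be the largest index with $c_j\ne0$, and write $B_{j-1}-B_j=\sum_sg_sz^s$. This function vanishes at $1,x_1,\ldots,x_{j-1}$. By (2) and (3),
$$\Big|\sum_{s\ge0}g_sf(2s+\iota)\Big|=|c_jB_{j-1}(x_j)|\ge\frac{e^{-R}}{2n^3}.$$
Hardy's inequality states that $\sum_k|b_k|/(k+1)\le\pi\|\sum_kb_kz^k\|_{H^1}$. Since $\|B_j'\|_{H^1}=j$, it gives $\sum_s|g_s|\le2+2\pi j\le5n$. Hence $\sup_s|f(2s+\iota)|\ge e^{-R}/(10n^4)$.

Finally, $x_j\le1-e^{-T-1}$ and $\sum_{j\ge1}|c_j|\le1$. So $|f(2s+\iota)-c_0|\le e^{-n}$ for $s\ge s_0:=\lceil ne^{T+1}\rceil$. With $L=2s_0+2$ we obtain $\gamma\ge e^{-R}/(20n^4)$. Lemma 1 then gives
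$$\log(\mathrm{cost})\le T+2R+O(\log n)=3(1+\varepsilon)Q+O(\log n).\qquad∎$$

### A.3 Singular values of lazy languages

Write $\operatorname{Re}M=(M+M^*)/2$ and $\operatorname{Im}M=(M-M^*)/(2i)$. If $\operatorname{Re}M\succ0$, the *phases* $\phi_1(M)\ge\cdots\ge\phi_h(M)$ are the arctangents of the eigenvalues of $(\operatorname{Re}M)^{-1/2}(\operatorname{Im}M)(\operatorname{Re}M)^{-1/2}$. Put $\Phi_k=\phi_1+\cdots+\phi_k$.

We use three known facts (D. Wang et al., 2020, Section 2 and Lemma 2.3):

- Phases are invariant under $M\mapsto X^*MX$ for invertible $X$.
- The eigenvalues of $(M^*)^{-1}M$ are $e^{2i\phi_j(M)}$.
- The arguments of any $k$ eigenvalues of $M$ sum to at most $\Phi_k(M)$.

Matrix powers and logarithms are principal.

**Lemma 4.** *Let $G\in\mathbb R^{h\times h}$ have nonpositive off-diagonal entries and positive row and column sums. Let $M=X^\top GX$ with $X$ real and invertible. For $\tau\ge0$ and $k\le h$,*
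$$\sigma_k(M^{\pm i\tau})\le\exp\Big(\frac{\pi\tau}2-\frac{\tau k}{6h}\Big).$$

*Proof.* Diagonal dominance gives $\operatorname{Re}G\succ0$. For $z\ge0$, let $G_z=\frac{1+z}2G+\frac{1-z}2G^\top$.

Add a root vertex 0. Give the edge $i\to j$ weight $-(G_z)_{ij}$, and give $i\to0$ the $i$th row sum of $G_z$. By the directed matrix-tree theorem, $\det G_z$ is the sum, over spanning trees directed toward 0, of the products of their $h$ edge weights. Each weight is at most $1+z$ times the corresponding weight of $G_0$ in absolute value. The phases of a real matrix are symmetric about zero, so
$$\prod_{\phi_j>0}(1+z^2\tan^2\phi_j)=\frac{\det G_z}{\det G_0}\le(1+z)^h.$$
If $\phi_j>0$, taking $z=\cot\phi_j$ gives $2^j\le e^{h\cot\phi_j}$. Hence, for every $j$, we have $\pi/2-\phi_j\ge\arctan(j/(2h))\ge j/(3h)$. Therefore
$$\Phi_k(M)=\Phi_k(G)\le\frac{k\pi}2-\frac{k^2}{6h}. \tag{4}$$

Let $S=M^{1/2}$. The formula $S^{-1}=\frac1\pi\int_0^\infty(sI+M)^{-1}s^{-1/2}ds$ shows that $\operatorname{Re}S^{-1}\succ0$, and so $\operatorname{Re}S\succ0$. The matrix $(S^*)^{-1}S=(S^{-1})^*MS^{-1}$ is congruent to $M$ and has eigenvalues $e^{2i\phi_j(S)}$. Thus $2\Phi_k(S)\le\Phi_k(M)$.

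Iterate this inequality and use $M^{2^{-l}}=I+2^{-l}\log M+O(4^{-l})$. In the limit, the $k$ largest eigenvalues of $\operatorname{Im}\log M$ sum to at most $\Phi_k(M)$.

The standard bound $\|e^Z\|\le e^{\lambda_{\max}(\operatorname{Re}Z)}$, applied on the $k$th exterior power with $Z=-i\tau\log M$, now gives
$$\prod_{j\le k}\sigma_j(M^{-i\tau})\le e^{\tau\Phi_k(M)}.$$
Take $k$th roots and use (4). The matrix $M^{i\tau}$ is the complex conjugate of $M^{-i\tau}$. ∎

*Proof of Lemma 2.* By continuity, assume that $p$ has positive entries. Put
$$\rho=1-1/L,\qquad\beta=\alpha/2,\qquad\ell=\log L+1/\alpha.$$

**Normalization.** Let $\mu^\top=p^\top(I-\rho A)^{-1}$, so that $\mu\ge p$ and $\sum_i\mu_i=L$. Let $D=\operatorname{diag}(\mu)$ and $B=\rho D^{1/2}AD^{-1/2}$. Then
$$\|p^\top D^{-1/2}\|\le1,\qquad\|D^{1/2}E\|\le\sqrt L. \tag{5}$$
The matrix $\rho A-\beta I$ is nonnegative, has row sums $\rho-\beta$, and satisfies $\mu^\top(\rho A-\beta I)\le(1-\beta)\mu^\top$. Cauchy–Schwarz gives
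$$\|B-\beta I\|\le\sqrt{(\rho-\beta)(1-\beta)}\le1-\beta-\frac1{2L}.$$
Let $\Delta$ and $\Delta'$ be the closed discs centered at $\beta$ with radii $1-\beta$ and $1-\beta-1/(2L)$. By von Neumann's inequality, $\|f(B)\|\le\max_{\Delta'}|f|$ for every $f$ analytic near $\Delta'$.

Put $\lambda(z)=(1-z)/(2-2\beta)$. Then $\Delta$ corresponds to $|\lambda-\frac12|\le\frac12$, and $|\lambda|\ge1/(4L)$ on $\Delta'$. The matrix $M=\lambda(B)$ is congruent to $D(I-\rho A)$, which has row sums $\mu_i/L$ and column sums $p_i$. So Lemma 4 applies to $M$.

It suffices to prove, for $k\le\min(h,L)$, that
$$\sigma_{5k}(P^X)\le52L\,e^{-k^2/(480h\ell)}. \tag{6}$$
Other indices follow from monotonicity, the rank bound and $\sigma_1(P^X)\le\sqrt L$. The last bound also proves (6) when $k<\ell$. So assume $\tau:=k/\ell\ge1$, and put $t_0=\lceil12h/(\beta\ell)\rceil\le24h/(\beta\ell)$.

For a unit vector $a\in\mathbb C^L$, write $\sum_{t<L}a_t\rho^{-t}z^t=g_0(z)+z^{t_0}g_1(z)$ with $\deg g_0<t_0$. Both polynomials are bounded by $K=e\sqrt L$ on the unit disc, and
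$$a^\top P^X=p^\top D^{-1/2}\big(g_0(B)+B^{t_0}g_1(B)\big)D^{1/2}E. \tag{7}$$
We make both terms small by imposing at most $5k-1$ linear conditions on $a$.

**Early positions.** If $k\ge t_0$, impose $g_0=0$. Otherwise let $\eta=\beta k^2/(4t_0^2)\le1$. The maximum principle, applied to the reversed polynomial, gives $|g_0|\le Ke^{\eta t_0}$ for $|z|\le1+\eta$.

The map $\psi(z)=(1+\eta+z)/(1+\eta-z)$ sends this disc to the right half-plane. It sends $\Delta$ to a disc with real diameter $[b_1,b_2]$, where $b_1\ge2\beta/3$ and $b_2\le3/\eta$. Thus $\chi=(\psi-\sqrt{b_1b_2})/(\psi+\sqrt{b_1b_2})$ has modulus 1 on $|z|=1+\eta$, while on $\Delta$,
$$|\chi|\le\frac{1-\sqrt{b_1/b_2}}{1+\sqrt{b_1/b_2}}\le e^{-0.9\sqrt{\beta\eta}}.$$
Require $g_0$ to vanish to order $k$ at the zero of $\chi$, and apply the maximum principle to $g_0/\chi^k$. Since $\beta\ell\ge1/2$,
$$\|g_0(B)\|\le Ke^{\eta t_0-0.9k\sqrt{\beta\eta}}=Ke^{-\beta k^2/(5t_0)}\le Ke^{-k^2/(480h\ell)}. \tag{8}$$

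**Late positions.** Define
$$F=2e^{-\pi\tau/2}\cos(\tau\log\lambda),\qquad J=\Big\lceil\frac\tau\pi\log(2\pi\tau L)\Big\rceil,\qquad\epsilon=e^{-\pi J/\tau}.$$
Since $\tau\le L$, we have $\log(2\pi\tau L)\le5\log L$, so $J\le2k+1$. Also $\epsilon\le1/(2\pi\tau L)$, so $\Omega=\{z\in\Delta:|\lambda|\ge\epsilon\}$ contains $\Delta'$.

The zeros of $F$ in $\Omega$ are simple and occur at $\lambda=e^{-\pi(j-1/2)/\tau}$, $1\le j\le J$. Require $g_1$ to vanish at them. Then $f=z^{t_0}g_1/F$ is analytic near $\Omega$.

Write $y=\arg\lambda$, so that
$$|\cos(\tau\log\lambda)|^2=\cos^2(\tau\log|\lambda|)+\sinh^2(\tau y).$$
On $\partial\Omega$ this is at least $e^{2\tau|y|}/36$. When $\tau|y|\ge1$, use the second term. When $\tau|y|<1$, use the first. It equals 1 on the inner arc. On the outer arc, $|\lambda|=\cos y$ and $\tau|\log\cos y|\le\tau y^2\le1$, so it is at least $\cos^21$. Consequently,
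$$|F|\ge\tfrac13e^{-\tau(\pi/2-|y|)}\ge\tfrac13e^{-(\pi\tau/2)\cos y}\quad\text{on }\partial\Omega.$$

On the outer arc, $|z|^2=1-4\beta(1-\beta)\cos^2y$. Hence there
$$|f|\le3K\exp\Big(\frac{\pi\tau}2\cos y-\beta t_0\cos^2y\Big)\le3Ke^{\tau^2/(\beta t_0)}\le3Ke^{\tau k/(12h)}.$$
Now multiply $f$ by $\exp(-\pi\tau\epsilon/(2\lambda))$. This factor has modulus at most 1 on $\Omega$, exactly $e^{-(\pi\tau/2)\cos y}$ on the inner arc, and at least $1/e$ on $\Delta'$. The maximum principle gives
$$\|f(B)\|\le9Ke^{\tau k/(12h)}.$$

By Lemma 4, $F(B)=e^{-\pi\tau/2}(M^{i\tau}+M^{-i\tau})$ equals $F_1+F_2$, where $\operatorname{rank}F_1\le2k-2$ and $\|F_2\|\le2e^{-\tau k/(6h)}$. Since $f$ depends linearly on $a$, at most $2k-2$ further conditions ensure $p^\top D^{-1/2}f(B)F_1=0$. As $B^{t_0}g_1(B)=f(B)F(B)$,
$$\|p^\top D^{-1/2}B^{t_0}g_1(B)\|\le18Ke^{-k^2/(12h\ell)}. \tag{9}$$

We have imposed at most $k+J+2k-2\le5k-1$ conditions. Equations (5) and (7)–(9), the min–max principle and $19e<52$ prove (6). ∎

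### A.4 Random durations: lower bounds

*Proof of Theorem 3.* Put $\Lambda=\log(nqmL)$, $\ell=\log L+1/\alpha$ and $\delta=1/(mLqn^{3/2})$. Let $V\in\mathbb R^{n\times r}$ contain the right singular vectors of $P^X$ with singular value above $\delta$. Lemma 2 gives $r\le C\sqrt{h\ell\Lambda}$.

Let $Z$ be $V^\top O$, rounded entrywise to multiples of $\delta$. The entries of $V^\top O$ have magnitude at most $\sqrt n$, so the entropy satisfies
$$H(Z)\le Cqr\Lambda\le Cq\sqrt{h\ell\Lambda^3}.$$

Suppose $O$ and $O'$ give the same $Z$. Rows of $P^X$ have Euclidean norm at most 1. So each column $v$ of $O-O'$ satisfies
$$\|P^Xv\|_\infty\le\|V^\top v\|_2+\delta\|v\|_2\le2\delta\sqrt n.$$
The two text corpora are therefore within total variation distance $mLq\delta\sqrt n=1/n$. At a loss of $1/n$ in expected accuracy, we may generate the text from one fixed representative for each value of $Z$.

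The speech is independent of $O$, so the learner's output $\hat O$ now depends on $O$ only through $Z$. The rows $O_x$ are independent, which gives $\sum_xI(O_x;Z)\le H(Z)$. Pinsker's inequality gives
$$\Pr[\hat O_x=O_x]\le1/q+\sqrt{I(O_x;Z)/2}.$$
By Cauchy–Schwarz, the original accuracy is at most $1/q+1/n+\|w\|_2\sqrt{H(Z)/2}$. The term $1/n$ is absorbed because $\|w\|_2\ge n^{-1/2}$. ∎

*Proof of Theorem 2, lower bound.* A successful learner has expected accuracy at least $0.9\ge1/q+0.4$. Theorem 3 with uniform $w$ gives
$$\Lambda^3(\Lambda+1/\alpha)\ge\frac{c\,n^2}{q^2h}.$$
Thus $\Lambda$ is at least a $q$-dependent constant times $\min\{(\alpha n^2/h)^{1/3},(n^2/h)^{1/4}\}$. Finally, $mL\ge n$, which supplies the $\log n$ term and gives $\Lambda=O_q(\log(mL))$. ∎

### A.5 Random durations: an optimal language

*Proof of Theorem 2, upper bound.* Put
$$b=\min(n,\lfloor h/n\rfloor),\qquad R=\max\big\{1,\min\{(\alpha n/b)^{1/3},(n/b)^{1/4}\}\big\}.$$
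Since $n/b\le\max(1,2n^2/h)$, it suffices to achieve log-cost $O_q(R+\log n)$.

**The language.** Use states $0,\ldots,nb-1$ and start at 0. State $i$ emits unit $\lfloor i/b\rfloor$. It advances to $i+1$ with probability $1/d_i$ and otherwise stays, except that the last state is absorbing.

If $R^3\ge\alpha n/b$, take $d_i=1/(1-\alpha)$. Otherwise $R^4\ge n/b$, and we take the Morris counter $d_i=2e^{Ri/(nb)}$. In both cases the language is $\alpha$-lazy, the $d_i$ are nondecreasing and at most $2e^R$, and
$$\sum_{i<j}d_i(d_i-1)\le R^3b^2d_j^2. \tag{10}$$
Indeed, the sum is at most $\alpha nb\,d_j^2$ in the first case and $nb\,d_j^2/(2R)$ in the second.

**Generating function.** Let $0\ne v\in\{0,\pm1\}^n$. Put $f(t)=P_{X_t}^\top v$ and $u_x=v_x-v_{x-1}$, with $f(-1)=v_{-1}=0$. If $T_x$ is the hitting time of state $bx$, then $f(t)=\sum_xu_x\Pr[T_x\le t]$. With $s=1/z-1$,
$$\Gamma(z):=\sum_{t\ge0}\big(f(t)-f(t-1)\big)z^t=\sum_xu_x\prod_{i<bx}(1+sd_i)^{-1}.$$
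Each factor is the generating function of a geometric holding time. It is analytic and of modulus at most 1 on $|z|\le1$.

Let $x_0$ be the first unit with $v_{x_0}\ne0$, and put $d=d_{bx_0}$. Factor
$$\Gamma=\Psi\prod_{i<bx_0}(1+sd_i)^{-1},\qquad \Psi=\sum_{x\ge x_0}u_x\prod_{bx_0\le i<bx}(1+sd_i)^{-1}.$$
Then $|u_{x_0}|=1$, and $|\Psi|\le2n$ on the unit disc.

**A large value near $z=1$.** Put $\zeta=bds$. For $\operatorname{Re}\zeta>0$, each block of $b$ factors in $\Psi$ has modulus at most $(1+\operatorname{Re}\zeta/b)^{-b}\le(1+\operatorname{Re}\zeta)^{-1}$. Hence
$$|\Psi-u_{x_0}|\le2/\operatorname{Re}\zeta.$$
In particular, $|\Psi|\ge1/2$ at $\zeta=4$. On the circle $\zeta=4(1-e^{i\theta})$, the function $\log|\Psi|$ is bounded above by the nonnegative integrable function $\log\big(1+\frac1{2(1-\cos\theta)}\big)$. The sub-mean-value inequality therefore gives $\int_{|\theta|\le1/R}\log|\Psi|\,d\theta\ge-C$. So there is a point $z_1$ with
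$$|z_1|\le1,\qquad|1-z_1|\le\epsilon:=\frac4{Rbd},\qquad|\Psi(z_1)|\ge e^{-CR}.$$

The arc $\mathcal I=\{|z|=1:|1-z|\le2\epsilon\}$ has harmonic measure at least $1/2$ at $z_1$. This is immediate if $\epsilon\ge1$. Otherwise, $(1-z)/(1+z)$ maps $z_1$ into the right half-disc of radius $\epsilon$, and maps $\mathcal I$ onto a set containing that half-disc's diameter.

The two-constants theorem gives $|\Psi(z_1)|^2\le2n\max_{\mathcal I}|\Psi|$. On $\mathcal I$ we have $|s|\le2\epsilon$ and $|1+s|=1$, so
$$|1+sd_i|^2=1+d_i(d_i-1)|s|^2.$$
By (10), $\prod_{i<bx_0}|1+sd_i|^{-1}\ge e^{-32R}$ on $\mathcal I$. Thus, after enlarging $C$, some $z$ with $|z|=1$ satisfies
$$|\Gamma(z)|\ge\eta:=\frac{e^{-CR}}{2n}.$$

**Truncation.** Since $\mathbb E T_x\le2n^2e^R$, Markov's inequality gives
$$\sum_{t\ge L}|f(t)-f(t-1)|\le\sum_x|u_x|\Pr[T_x\ge L]\le\frac{4n^3e^R}L.$$
Take $L=\lceil8n^3e^R/\eta\rceil$, which does not depend on $v$. The terms of $\Gamma(z)$ with $t<L$ then sum to at least $\eta/2$ in modulus. Hence $\max_{t<L}|f(t)|\ge\eta/(4L)$, and so $\gamma\ge\eta/(4L)$.

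Both $\log L$ and $\log(1/\gamma)$ are $O(R+\log n)$. Lemma 1 completes the proof. ∎
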